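# Risk and Overcorrection along the LARS Path in Gaussian Partially Linear Measurement Error Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Zou and Wan (2013) compute the adaptive LASSO for a varying-coefficient partially linear measurement error model by running LARS on a corrected Gram matrix. With many error-prone covariates this matrix is indefinite and the criterion has no minimum, yet LARS can still be started. This paper determines what it then estimates. We assume Gaussian linear covariates and errors, a known error covariance, profiling by a projection that decouples the two parts of the model, weights independent of the sample, and $\log d=o(n)$. The covariance matrices are general, and the coefficients need not be sparse. The results hold uniformly on an initial part of the path, which can be recognized from the data and a lower bound on the reliability of the measurements. There, a modified generalized cross-validation score estimates the loss consistently up to an additive constant. Lipschitz functions of the estimator agree with those of an explicit convex problem, which shows that the usual correction for attenuation overshoots. Under an explicit bound on the measurement noise and the signal strength, this part of the path reaches models of size proportional to $\min(n,d)$.

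**Keywords:** Adaptive LASSO, Degrees of Freedom, Generalized Cross-Validation, Kac–Rice Formula, LARS, Measurement Errors

## 1 Introduction

The data in this paper are $n$ independent observations of $(Y,\mathbf W,\boldsymbol\zeta,T)$ from

$$
Y=\mathbf X^\top\beta_0+\mathbf Z^\top\boldsymbol\alpha(T)+\varepsilon,\qquad \mathbf W=\mathbf X+\mathbf U,\qquad \boldsymbol\zeta=\mathbf Z+\mathbf V. \tag{1}
$$

Here $\beta_0\in\mathbb R^d$, the functions $\boldsymbol\alpha(\cdot)$ are unknown, and the measurement error $\mathbf U$ has known covariance $\Sigma_u$. Wang, Zou and Wan (2013) profile out $\boldsymbol\alpha$, subtract $n\Sigma_u$ from the Gram matrix, and obtain the whole adaptive LASSO (ALASSO) path by LARS (Efron *et al.*, 2004). They close by noting that the corrected matrix may fail to be positive definite, and that a cheaper tuning rule than cross-validation is wanted.

LARS only inverts the block of the Gram matrix that belongs to the active variables. It therefore runs, at least for a while, when the full matrix is indefinite. We ask what the resulting estimates converge to, and whether their accuracy can be read from the path itself.

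For corrected least squares with many covariates, Loh and Wainwright (2012, 2015) bound the error of stationary points under sparsity and a side constraint. Wang, Liu and Zhang (2014) give bounds for path following with non-convex losses, and Sørensen *et al.* (2015) study selection. Datta and Zou (2017) replace the matrix by a positive semidefinite one and correct cross-validation. The error bounds in this literature hold up to constants and concern sparse coefficients.

Exact descriptions are available for the ordinary LASSO. They are due to Bayati and Montanari (2012), to Miolane and Montanari (2021) uniformly in the tuning parameter, and to Celentano *et al.* (2023) for correlated Gaussian designs. Bellec (2023) estimates the prediction error of convex penalized estimators from their degrees of freedom. All these results use convexity. Patil *et al.* (2021) allow a negative ridge parameter but no $\ell_1$ term. Montanari and Saeed (2026) obtain sharp results for smooth non-convex criteria when $d$ is proportional to $n$.

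We give an exact description for the corrected criterion, which is neither convex nor smooth. The setting is Gaussian, the weights do not depend on the sample, and the statements concern the *regular part* of the path defined in Section 2. We do not require sparsity, a bounded ratio $d/n$, or a bounded condition number. The two covariance matrices need not commute.

The proof counts stationary points by the Kac–Rice formula, a strategy used for empirical risks by Maillard *et al.* (2020) and Asgari *et al.* (2025). We do not try to control all stationary points. We show that a narrow band contains none of the regular ones, and that a continuous path cannot jump over this band.

Section 2 defines the path. Section 3 states the results and an algorithm, Section 4 works through an example, and Section 5 discusses limitations. The assumptions and proofs are in two appendices.

## 2 Estimation method and the LARS path

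We profile by projection. Let the columns of the $n\times N$ matrix $P$ be an orthonormal basis for the orthogonal complement of a sieve, for example the span of products of $\boldsymbol\zeta$ with splines in $T$. Put $y=P^\top(Y_1,\dots,Y_n)^\top$ and $W=P^\top(\mathbf W_1,\dots,\mathbf W_n)^\top$. For weights $w_j>0$ and a multiplier $c\in[0,1]$, the criterion is

$$
\frac1{2N}\|y-Wb\|^2-\frac c2\,b^\top\Sigma_ub+\lambda\sum_{j=1}^dw_j|b_j|. \tag{2}
$$

The choice $c=1$ is the usual correction, and $c=0$ ignores the errors. Write

$$
H=W^\top W/N,\qquad A=H-c\Sigma_u,\qquad p=W^\top y/N .
$$

If $c>0$ and $\operatorname{rank}\Sigma_u>N$, then $A$ has a negative eigenvalue and (2) is unbounded below.

A vector $b$ is *stationary* at $\lambda$ if $(p-Ab)_j=\lambda w_jv_j$ for all $j$, where $|v_j|\le1$, and $v_j=\operatorname{sgn}b_j$ when $b_j\neq0$. Let $S$ be its support, $k=|S|$, and $E=\{j:|v_j|=1\}$.

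The *LARS path* $\hat\beta_\lambda$ is the maximal continuous curve of stationary points that equals zero for large $\lambda$ and satisfies $A_{EE}\succ0$. Near each of its points it solves the strictly convex problem obtained by restricting (2) to $E$. It is therefore unique and piecewise linear, and the usual LARS–LASSO updates produce it. When $A\succ0$, it is the path of global minimizers.

Define the degrees of freedom and two related statistics by

$$
\mathrm{df}_\lambda=\operatorname{tr}\big(H_{SS}A_{SS}^{-1}\big),\qquad \hat\gamma_\lambda=1-\mathrm{df}_\lambda/N,\qquad s_\lambda^2=\|y-W\hat\beta_\lambda\|^2/N .
$$

Between knots, $\mathrm{df}_\lambda$ is the divergence of the fitted values with respect to $y$. It is at least $k$, and it equals $k$ for the ordinary LASSO (Zou *et al.*, 2007).

Let $\Sigma_x$ be the covariance of $\mathbf X$ given $(\mathbf Z,T)$, and let $\Sigma=\Sigma_x+\Sigma_u$. Suppose that $\Sigma_u\preceq\bar a\Sigma$ for a known $\bar a<1$, so that every linear combination of the covariates has reliability at least $1-\bar a$. For a fixed $\eta\in(0,1)$, call a stationary point *regular* if

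$$
A_{SS}\succeq\eta H_{SS}\succ0\qquad\text{and}\qquad\hat\gamma\ge c\bar a+\eta . \tag{3}
$$

The *regular part* $\Lambda_\eta$ consists of those $\lambda>0$ for which the path exists and is regular on $[\lambda,\infty)$. Checking (3) does not require $\Sigma_x$.

## 3 Main results and a tuned LARS algorithm

### 3.1 Risk and distribution along the path

Write $\|b\|_\Sigma^2=b^\top\Sigma b$. We modify generalized cross-validation (Craven and Wahba, 1979) to

$$
\mathrm{GCV}_\lambda=\frac{s_\lambda^2}{(1-\mathrm{df}_\lambda/N)^2}-\hat\beta_\lambda^\top\Sigma_u\hat\beta_\lambda . \tag{4}
$$

Let $\mathcal C\subset[0,1]$ be a non-random set of at most $e^{o(n)}$ multipliers. The constant $\sigma_0^2$ below is defined in Assumption 2.

**Theorem 1.** *Under Assumptions 1–4 in Appendix A,*

$$
\max_{c\in\mathcal C}\ \sup_{\lambda\in\Lambda_\eta}\Big|\mathrm{GCV}_\lambda-\sigma_0^2-\|\hat\beta_\lambda-\beta_0\|_{\Sigma_x}^2\Big|\xrightarrow{P}0 .
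$$

*Hence a pair $(c,\lambda)$ that minimizes (4) over the regular parts, to within $o_P(1)$, has loss within $o_P(1)$ of the smallest loss attained there.*

The loss refers to the unobserved covariates. The order of the two adjustments in (4) matters: inflating the corrected residual mean square instead would subtract an extra $(\hat\gamma_\lambda^{-2}-1)\hat\beta_\lambda^\top\Sigma_u\hat\beta_\lambda$. When $\Sigma_u=0$ and $\bar a=0$, condition (3) reduces to $k\le(1-\eta)N$, and the theorem covers the ordinary LASSO path.

Next we describe the estimator itself. For $\gamma>c\bar a$ and $z\sim N(0,s^2\Sigma/N)$, let

$$
b^\circ(\lambda,\gamma,s)=\arg\min_b\Big\{\tfrac12b^\top(\gamma\Sigma-c\Sigma_u)b-(\gamma\Sigma_x\beta_0+z)^\top b+\lambda\sum_jw_j|b_j|\Big\}. \tag{5}
$$

This problem is strictly convex. For a function $\psi$, put $\Psi(\lambda,\gamma,s)=\mathbf E\,\psi(b^\circ(\lambda,\gamma,s))$.

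**Theorem 2.** *Let Assumptions 1–4 hold, and let $\mathcal F$ be a non-random family of at most $e^{o(n)}$ functions that are 1-Lipschitz in $\|\cdot\|_\Sigma$. Then*

$$
\max_{c\in\mathcal C}\ \max_{\psi\in\mathcal F}\ \sup_{\lambda\in\Lambda_\eta}\big|\psi(\hat\beta_\lambda)-\Psi(\lambda,\hat\gamma_\lambda,s_\lambda)\big|\xrightarrow{P}0 .
$$

Both $\hat\gamma_\lambda$ and $s_\lambda$ are observed, so no fixed-point equations have to be solved. After division by $\hat\gamma_\lambda$, the matrix in (5) is $\Sigma_x-t_\lambda\Sigma_u$, where

$$
t_\lambda=\frac{cN}{N-\mathrm{df}_\lambda}-1 .
$$

Define $\beta(t)=(\Sigma_x-t\Sigma_u)^{-1}\Sigma_x\beta_0$. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

**Corollary 1.** *In addition to Assumptions 1–4, let $w_j\equiv1$, and let the eigenvalues of $\Sigma$ be bounded away from zero and infinity. There is a constant $C$ such that, uniformly over $c\in\mathcal C$ and $\lambda\in\Lambda_\eta$ with $k\ge1$,*

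$$
\|\hat\beta_\lambda-\beta(t_\lambda)\|_\infty\le C\,\big\|(\Sigma_x-t_\lambda\Sigma_u)^{-1}\big\|_\infty\sqrt{\frac{\log(2d)}k}+o_P(1).
$$

The function $\beta(t)$ is the curve along which simulation-extrapolation proceeds (Cook and Stefanski, 1994). It runs from the attenuated coefficient at $t=-1$ to the truth at $t=0$.

With the usual correction, $t_\lambda=\mathrm{df}_\lambda/(N-\mathrm{df}_\lambda)$ is positive. Thus, whenever the bound is small, LARS follows this curve *past* the truth as its degrees of freedom grow. The overshoot vanishes when the matrix subtracted from $W^\top W$ is $(N-\mathrm{df}_\lambda)\Sigma_u$. Small reductions of the multiplier are an old device for fixed $d$ (Fuller, 1987); here the reduction is of first order.

### 3.2 Length of the regular part

Restricted eigenvalue arguments guarantee (3) for models of size up to order $n/\log(ed/n)$ when $d\ge n$. The next result reaches order $n$.

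Let $b^*=\Sigma^{-1}\Sigma_x\beta_0$ and

$$
\sigma_*^2=\sigma_0^2+\|\beta_0\|_{\Sigma_x}^2-\|b^*\|_\Sigma^2,\qquad \mu=\|b^*\|_\Sigma/\sigma_* .
$$

Then $\mu^2$ is the ratio of explained to unexplained variance in the regression of $y$ on $W$.

**Theorem 3.** *Let Assumptions 1–4 hold, with $c\bar a\le a_0$ and $\mu\le\mu_0$ for constants $a_0\in(0,1)$ and $\mu_0$.*

*(a) Suppose that $a_0(1+a_0)^2\mu_0^2<(1-a_0)^3$. There are $\eta,\rho>0$, depending only on $(a_0,\mu_0)$, such that with probability tending to one some $\lambda\in\Lambda_\eta$ has $k\ge\min(\rho N,d)$.*

*(b) For any prescribed $\rho<1$, the same conclusion holds for some $\eta>0$ if $a_0$ is small enough in terms of $(\rho,\mu_0)$.*

### 3.3 A tuned LARS algorithm

**Step 1.** Compute $H$ and $p$, and choose a grid $\mathcal C$ containing 0 and 1.

**Step 2.** For each $c\in\mathcal C$, run LARS–LASSO on $(H-c\Sigma_u,\,p)$ until (3) fails. No square root of the full matrix is taken.

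**Step 3.** Minimize (4) on each segment, where it is a quadratic in $\lambda$, and return the best pair $(c,\lambda)$.

By Theorem 1, the result is asymptotically at least as accurate as the best regular point on either the corrected or the uncorrected path.

## 4 An example

Let $d\ge n$ be even with $\log d=o(n)$, and take equal weights and $\sigma_0^2=1$. Let $\Sigma_x$ and $\Sigma_u$ be block diagonal with blocks

$$
\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1/4&0\\0&0\end{pmatrix},
$$

and let $\beta_0=(1,0,\dots,0)^\top$. The second covariate is irrelevant and is measured exactly. We have $\bar a=1/4$ and $\mu^2=13/19$, so Theorem 3(a) applies. The first two coordinates of $\beta(t)$ are

$$
\beta_1(t)=\frac3{3-t},\qquad\beta_2(t)=-\frac t{2(3-t)} .
$$

At regular points with $k$ of order $n$, the bound in Corollary 1 tends to zero. This gives three different outcomes.

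* With $c=0$, the first two estimates converge to $(3/4,\,1/8)$.
* With $c=1$, the path reaches a point with $t_\lambda\ge\rho$. The first coefficient is overestimated, and the second is negative and bounded away from zero.
* With $1-\rho<c<1$, the path passes a point with $\mathrm{df}_\lambda=(1-c)N+o(N)$, because $\mathrm{df}_\lambda$ moves in steps of size $o(N)$ by (12) below. There $\|\hat\beta_\lambda-\beta_0\|_\infty\to0$ in probability, although the number of active variables is of order $n$.

## 5 Discussion

Indefiniteness of the corrected Gram matrix does not prevent an exact analysis of the regular part of the LARS path. We make no claim about the path after (3) fails, or about local minimizers that are not on it. The condition in Theorem 3 is sufficient, and we do not claim that it is necessary.

The error in Theorem 1 is additive. The theorem is therefore most informative when the loss does not vanish, and it says nothing about selection consistency. Non-Gaussian covariates, kernel profiling, and adaptive weights computed from the same sample are not covered. Nor is general dependence between $\mathbf X$ and an error-prone $\mathbf Z$, which can leave a bias that a correction by $\Sigma_u$ does not remove.

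## A Proofs of Theorems 1 and 2

The dimension, coefficients, covariances and weights may depend on $n$.

1. $\mathbf X=\mathbf X^0+\mathbf F(\mathbf Z,T)$. The variables $\mathbf X^0\sim N(0,\Sigma_x)$, $\mathbf U\sim N(0,\Sigma_u)$, $\varepsilon\sim N(0,\sigma^2)$ and $(\mathbf Z,\mathbf V,T)$ are independent. The number $\sigma>0$ is fixed, and $\|\beta_0\|_{\Sigma_x}=O(1)$.

2. $P$ is a function of $(\boldsymbol\zeta_i,T_i)_{i\le n}$, with $N$ non-random and $N/n\to1$. The matrix with rows $\mathbf F(\mathbf Z_i,T_i)^\top$ is annihilated by $P^\top$. With $M_i=\mathbf Z_i^\top\boldsymbol\alpha(T_i)$, the quantity $\sigma^2+\|P^\top M\|^2/N$ converges in probability to a constant $\sigma_0^2$.

3. $\Sigma_u\preceq\bar a\Sigma$ with $\bar a<1$.

4. The weights are non-random. There are integers $L\ge\max(n,d)$ with $\log L=o(n)$ such that the weights and the eigenvalues of $\Sigma$ lie in $[1/L,L]$.

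The requirement on $\mathbf F$ holds if $\mathbf F=0$. It also holds if $\mathbf V=0$, $\mathbf F$ is linear in $\mathbf Z$ with constant coefficients, and the sieve contains $\mathbf Z$. Weights from an independent sample are covered by conditioning.

### Reduction to Gaussian noise

Regressing $\mathbf X^0$ on $\mathbf X^0+\mathbf U$ gives $y=Wb^*+\sigma_*\xi$. The rows of $W$ are independent $N(0,\Sigma)$ vectors, $\xi$ is independent of $W$, and $\|\xi\|^2/N\to1$ in probability. Since $\sigma_*$ is bounded above and below, we rescale so that $\sigma_*=1$.

All our statements concern the Gram matrix of $(y,W)$, whose law given $\xi$ depends only on $\|\xi\|^2$. Given the $(\mathbf Z_i,\mathbf V_i,T_i)$, the variable $\|\xi\|^2$ is a non-central chi-square times a factor bounded below. Its density is therefore bounded.

On any window $N(1\pm o(1))$, the $\chi_N^2$ density is at least $e^{-o(N)}$. So an event with exponentially small probability under $\xi\sim N(0,I)$ has probability $o(1)$ under the actual law.

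It thus suffices to take $\xi\sim N(0,I)$ and prove exponential bounds. These will hold along arbitrary parameter sequences, hence uniformly, and a union bound handles $\mathcal C$ and $\mathcal F$.

From now on we write $n$ for $N$, and put $\Delta=c\Sigma_u$ and $a=c\bar a$. For $b\in\mathbb R^d$ define

$$
u=b-b^*,\quad\tau^2=1+\|u\|_\Sigma^2,\quad s^2=\frac{\|y-Wb\|^2}n,\quad\gamma=\frac s\tau,\quad g=\frac{W^\top(y-Wb)}n .
$$

Then $p-Ab=g+\Delta b$. Expanding the squares gives

$$
\tau^2=\sigma_0^2+\|b-\beta_0\|_{\Sigma_x}^2+b^\top\Sigma_ub. \tag{6}
$$

Theorem 1 therefore amounts to showing that $\gamma\approx\hat\gamma$ along the path.

We use Gaussian concentration for Lipschitz functions. We also use the following bound (Davidson and Szarek, 2001): the singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.

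### Four lemmas

**Lemma 1.** *Fix $b$, and let $\varphi_s$ be the $N(0,s^2\Sigma/n)$ density. The density of $(\gamma,g)$ satisfies*

$$
f_b(\gamma,g)\le\sqrt n\,\frac\tau\gamma\,e^{n(1-\gamma+\log\gamma)}\,\varphi_{\gamma\tau}(g+\gamma\Sigma u).
$$

*Given $(\gamma,g)$,*

$$
H=gg^\top/s^2+\mathcal W/n,\qquad\mathcal W\sim\mathrm{Wishart}(n-1,C_u), \tag{7}
$$

*where $C_u=\Sigma-\Sigma uu^\top\Sigma/\tau^2$ satisfies $\Sigma/\tau^2\preceq C_u\preceq\Sigma$.*

*Proof.* By a linear change of coordinates, take $\Sigma=I$. The residual $r=\xi-Wu$ is $N(0,\tau^2I)$. We have $W=-ru^\top/\tau^2+W'$, where $W'$ is independent of $r$ and has independent $N(0,C_u)$ rows.

Hence $n\gamma^2\sim\chi_n^2$, and $g$ given $\gamma$ is $N(-\gamma^2u,\,s^2C_u/n)$. Splitting the columns of $W$ along $r$ and $r^\perp$ gives (7).

Now $C_u^{-1}=I+uu^\top$ and $\det C_u=\tau^{-2}$. With $z=g+\gamma u$,

$$
(g+\gamma^2u)^\top C_u^{-1}(g+\gamma^2u)=\|z\|^2+\{u^\top z-\gamma(1-\gamma)\tau^2\}^2-(1-\gamma)^2s^2 .
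$$

Dropping the middle term bounds the conditional density of $g$ by $\tau e^{n(1-\gamma)^2/2}\varphi_s(z)$. By Stirling's inequality, the density of $\gamma$ is at most $\sqrt n\,\gamma^{n-1}e^{n(1-\gamma^2)/2}$. Multiply the two bounds. □

Put $\delta_0=\eta^5/16$ and $\ell(\rho)=\rho+(1-\rho)\log(1-\rho)$.

**Lemma 2.** *Let $k\le(1-\eta)n$ and $n\Omega\sim\mathrm{Wishart}(n-1,I_k)$. Let $D$ be a non-random symmetric matrix with eigenvalues $a_i\in[0,a]$, and let $\tilde H\succ0$ satisfy $\operatorname{rank}(\tilde H-\Omega)\le3$. Denote the eigenvalues of $\tilde H^{-1}D$ by $\theta_i$, and set*

$$
\hat\gamma=1-\frac1n\sum_i\frac1{1-\theta_i},\qquad\phi(\gamma)=1-\gamma+\log\gamma-\frac1n\sum_i\log(\gamma-a_i).
$$

*Fix $\delta,B>0$. For large $n$, uniformly in $k$, $a$ and $D$, the following holds with probability at least $1-e^{-Bn}$. If $\max\theta_i\le1-\eta$ and $\hat\gamma\ge a+\eta$, then for all $\gamma$ with $|\gamma-\hat\gamma|\le\delta_0$,*

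$$
\phi(\gamma)+\frac1n\sum_i\log(1-\theta_i)\le\ell(k/n)-\frac{\eta^2}4(\gamma-\hat\gamma)^2+\delta. \tag{8}
$$

*Proof.* Suppose that the failure event has probability above $e^{-Bn}$ along a subsequence. We may assume that $a$ converges, that $k/n\to\rho$, and that the measure with mass $1/n$ at each $a_i$ converges to $\nu$.

For $\iota>0$, let $\pi_n^\iota$ put mass $1/n$ at each eigenvalue of $\Omega^{-1}(D+\iota I)$. These are the reciprocal eigenvalues of a sample covariance matrix with population covariance $(D+\iota I)^{-1}$. In this notation, the theorem of Silverstein (1995) states that $\pi_n^\iota$ has a non-random limit $\pi^\iota$, and that

$$
\Gamma_\iota(\omega)=\frac{1-\rho}\omega-\int\frac{\theta\,\pi^\iota(d\theta)}{1-\omega\theta}
\qquad\text{satisfies}\qquad
\omega=\frac1{\Gamma_\iota}-\int\frac{\nu(dx)}{\Gamma_\iota-x-\iota} \tag{9}
$$

for $\operatorname{Im}\omega>0$. If $\rho=0$, the measures vanish and (9) is trivial.

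Sums of Lipschitz functions of the singular values, divided by $n$, are $O(1/n)$-Lipschitz in the Gaussian entries. Fixed deviations therefore have probability $e^{-\mathrm{const}\cdot n^2}$ (Guionnet and Zeitouni, 2000). By a diagonal argument, we can choose outcomes *in the failure event* along which:

* $\pi_n^\iota\to\pi^\iota$ for $\iota=1,\frac12,\frac13,\dots$;
* all but $o(n)$ eigenvalues of $\Omega$ exceed $(1-\sqrt\rho)^2/2$;
* the measure with mass $1/n$ at each $\theta_i$ converges to some $\pi$ on $[0,1-\eta]$.

Since $\operatorname{rank}(\tilde H^{-1}-\Omega^{-1})\le3$ and

$$
\Omega^{-1/2}(D+\iota I)\Omega^{-1/2}=\Omega^{-1/2}D\Omega^{-1/2}+\iota\Omega^{-1},
$$

the rank and Weyl inequalities give $\pi^\iota\to\pi$ as $\iota\to0$. Also $\operatorname{Im}\Gamma_\iota\le(1-\rho)\operatorname{Im}(1/\omega)<0$. Hence (9) holds with $\iota=0$ for the function $\Gamma$ built from $\pi$.

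Now $\Gamma(1)=\lim\hat\gamma\ge a+\eta$, and $\Gamma$ is analytic and decreasing on $(0,1/(1-\eta))$. So (9) extends to real $\omega$ in $(0,1]$ and near 1. Writing $\phi$ also for its limit, the equation reads

$$
\phi'(\Gamma(\omega))=\omega-1 .
$$

Since $0<-\Gamma'(1)=1-\rho+\int\theta^2(1-\theta)^{-2}d\pi\le\eta^{-2}$, we get $\phi'(\Gamma(1))=0$ and $\phi''(\Gamma(1))\le-\eta^2$. Moreover $|\phi'''|\le16/\eta^3$ on $[a+\eta/2,\infty)$. Taylor's formula gives

$$
\phi(\gamma)\le\phi(\Gamma(1))-\eta^2\{\gamma-\Gamma(1)\}^2/4\qquad\text{for }|\gamma-\Gamma(1)|\le\delta_0 .
$$

Finally, the function of $\omega$

$$
\int\log(1-\omega\theta)\,d\pi+1-\omega\Gamma+\log(\omega\Gamma)-\int\log\{\omega(\Gamma-x)\}\,\nu(dx)
$$

has derivative zero on $(0,1]$, by the two formulas in (9). As $\omega\to0$ we have $\omega\Gamma\to1-\rho$, so its value is $\ell(\rho)$. At $\omega=1$ this says

$$
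\int\log(1-\theta)\,d\pi+\phi(\Gamma(1))=\ell(\rho).
$$

Thus (8) holds in the limit with $\delta=0$, which contradicts the choice of outcomes. □

Let $\bar\tau=4(2+\mu)/\eta^2$ and $h=L^{-K}$, where the integer $K$ is a large constant. Call a stationary point *admissible* if it is regular, $|\gamma-\hat\gamma|\le\delta_0$, and $\tau\le\bar\tau$.

For $\gamma\in[a+\eta/2,\,2]$ and $s'\in[\eta/2,\,4\bar\tau]$, define an auxiliary law $\Pr_{\gamma,s'}$ as follows. Draw $z$ from $\varphi_{s'}$ and let $b$ solve (5). Put $g=z-\gamma\Sigma u$ and $s=\gamma\tau(b)$. Then draw $H$ by (7).

**Lemma 3.** *The following hold uniformly in $\lambda\in(0,1/h]$.*

*(i) For fixed $\delta>0$, the probability that some admissible point has $|\gamma-\hat\gamma|\ge\delta$ is exponentially small.*

*(ii) For every measurable set $\mathcal B$, the probability that some admissible point has $(b,\gamma,g,H)\in\mathcal B$ is at most*

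$$
e^{o(n)}\sup_{\gamma,s'}\Pr\nolimits_{\gamma,s'}\{\mathcal B,\ s\le s'\le(1+h)s\}^{1/2}+e^{-n}.
$$

*Proof.* Fix a support $S$ and its signs. Stationarity on $S$ says that $p_S=A_{SS}b_S+\lambda(w_j\operatorname{sgn}b_j)_{j\in S}$. In the Wishart density of the Gram matrix of $(y,W_S)$, substitute $b_S$ for $p_S$. At regular points the Jacobian is $\det A_{SS}>0$. The expected number of points being counted is therefore

$$
\sum_S\int f_b(\gamma,g)\,\mathbf E\big[\det A_{SS}\,\mathbb 1\mid\gamma,g\big]\,db_S\,dg_{S^c}\,d\gamma. \tag{10}
$$

Here $(b,g)$ ranges over solutions of the stationarity conditions, and $\mathbb 1$ indicates admissibility and the event in question. The conditional law is that of Lemma 1. It is weakly continuous in $g$, so it may be evaluated at the prescribed $g_S$.

Fix $\gamma$ and let $Q=\gamma\Sigma-\Delta\succ0$. In terms of $z=g+\gamma\Sigma u$, stationarity becomes

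$$
(z+\gamma\Sigma b^*-Qb)_j=\lambda w_jv_j. \tag{11}
$$

Since $\Sigma b^*=\Sigma_x\beta_0$, this is the optimality condition for (5). Hence the map $(S,b_S,g_{S^c})\mapsto z$ is injective, with Jacobian $\det Q_{SS}$.

Round $s$ up to a point $s'$ on a geometric grid of ratio $1+h$. Then $\varphi_s\le(1+h)^d\varphi_{s'}\le e\,\varphi_{s'}$, and the grid has $e^{o(n)}$ points.

Put $\tilde H=\Sigma_{SS}^{-1/2}H_{SS}\Sigma_{SS}^{-1/2}$ and $D=\Sigma_{SS}^{-1/2}\Delta_{SS}\Sigma_{SS}^{-1/2}$. In the notation of Lemma 2,

$$
\frac{\det A_{SS}}{\det Q_{SS}}=\det\tilde H\,\prod_i\frac{1-\theta_i}{\gamma-a_i}.
$$

By Lemma 1, (10) is thus at most

$$
e^{o(n)}\sup_{\gamma,s'}\mathbf E_{\gamma,s'}\Big[\det\tilde H\;e^{n\phi(\gamma)}\prod_i(1-\theta_i)\;\mathbb 1\,;\ s\le s'\le(1+h)s\Big].
$$

Condition on a value of $z$ with $k\le(1-\eta)n$ and $\tau\le\bar\tau$; no other value contributes. By (7),

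$$
\tilde H=qq^\top+\tilde C^{1/2}\Omega\tilde C^{1/2},\qquad q=\Sigma_{SS}^{-1/2}g_S/s,
$$

where $I-\tilde C$ has rank at most one and $\tau^{-2}I\preceq\tilde C\preceq I$. So Lemma 2 applies, and its two conditions are exactly (3).

Stationarity gives $\|q\|\le e^{o(n)}$. Also $\det\tilde H\le\det\Omega+\tau^2\|q\|^2\det\Omega'$, where $\Omega'$ is the compression of $\Omega$ to a fixed hyperplane. Bartlett's decomposition gives

$$
\mathbf E(\det\Omega)^2=\prod_{i=1}^k\frac{(n-i)(n-i+2)}{n^2}=e^{-2n\ell(k/n)+O(\log n)},
$$

and likewise for $\Omega'$. Hence $R=e^{n\ell(k/n)}\det\tilde H$ has conditional second moment at most $e^{o(n)}$.

Where (8) holds with slack $\delta'$, the integrand is at most

$$
R\exp\{-n\eta^2(\gamma-\hat\gamma)^2/4+n\delta'\}\,\mathbb 1 .
$$

Elsewhere it is at most $(2/\eta)^nR$. By the Cauchy–Schwarz inequality, with $B$ large, the second case contributes less than $e^{-2n}$. Since $\delta'$ is arbitrary, (i) follows, and one more application of the Cauchy–Schwarz inequality gives (ii). □

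For a stationary point, let

$$
I=\{j:\ |b_j|\le\sqrt h,\ \ |(g+\Delta b)_j|\ge\lambda w_j-\sqrt h\},\qquad J=S\cup I .
$$

The set $I$ contains the variables that are about to enter or leave. Put $m=\lceil n/\log L\rceil$, which is $o(n)$. Below, exponents in $L^{O(1)}$ do not depend on $K$.

**Lemma 4.** *Fix $\delta\in(0,\delta_0/2)$ and a function $\psi$ that is 1-Lipschitz in $\|\cdot\|_\Sigma$. If $K$ is large, then outside an exponentially small event, every admissible point at every $\lambda\in\{h,2h,\dots,1/h\}$ satisfies:*

*(a) $|\gamma-\hat\gamma|\le\delta$;*

*(b) $|I|<m$;*

*(c) $|\psi(b)-\Psi(\lambda,\gamma,s)|\le\delta$, and the same holds for the function $\|b-b^*\|_\Sigma$;*

*(d) $H_{JJ}\succeq\tau^{-2}(1-\sqrt{k/n}-\delta)^2\,\Sigma_{JJ}$.*

*Proof.* The grid has $e^{o(n)}$ points, so (a) follows from Lemma 3(i). For the other parts, it suffices to prove exponential bounds under $\Pr_{\gamma,s'}$.

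For (b), fix a set $I_0$ of size $m$ and condition on the coordinates of $z$ outside $I_0$. They determine the solution $b^0$ of (5) under the constraint $b_{I_0}=0$. If $I_0\subset I$, strong convexity gives $\|b-b^0\|\le L^{O(1)}\sqrt h$. By (11), each $z_j$ with $j\in I_0$ then lies within $L^{O(1)}\sqrt h$ of one of two determined values.

The conditional covariance of $z_{I_0}$ has eigenvalues at least $s'^2/(nL)$. A union bound over $I_0$ therefore gives probability at most $(L^{O(1)}\sqrt h)^m$. For large $K$ this is at most $L^{-m}\le e^{-n}$.

For (c), write $z=s'\Sigma^{1/2}z_0/\sqrt n$ with $z_0$ standard normal. Since $Q\succeq(\eta/2)\Sigma$, the solution of (5) is a $2s'/(\eta\sqrt n)$-Lipschitz function of $z_0$ in the norm $\|\cdot\|_\Sigma$. So $\psi(b)$ concentrates exponentially around $\Psi(\lambda,\gamma,s')$. Strong convexity also shows that $\Psi$ is $L^{O(1)}$-Lipschitz in its first and third arguments. Hence $s'$ may be replaced by $s$.

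For (d), the set $J$ is determined by $z$, and $|J|\le k+m$ when (b) holds. Apply the singular value bound to $\mathcal W_{JJ}$ in (7), and use $C_u\succeq\Sigma/\tau^2$. □

### Following the path

*Proof of Theorem 1.* Work on the event of Lemma 4. Excluding a further exponentially small event, we may assume that

* $\big|\|y\|^2/n-1-\mu^2\big|\le\delta$ and $\|W\|\le L^{O(1)}$;
* $H_{SS}\succeq L^{-O(1)}I$ for every $S$ with $|S|\le(1-\eta)n$.

To see the second property, put $G=W_S\Sigma_{SS}^{-1/2}$. The diagonal entries of $(G^\top G)^{-1}$ are reciprocals of $\chi^2_{n-k+1}$ variables. Use $\Pr(\chi_j^2\le x^2)\le x^j$ with $x=L^{-3/\eta}$, and a union bound over at most $L^{2n}$ entries.

On each segment of the path, $db_S/d\lambda=-A_{SS}^{-1}(w_jv_j)_{j\in S}$. Thus $b$, $g$, $s$, $\tau$ and $\gamma$ are $L^{O(1)}$-Lipschitz on $\Lambda_\eta$.

At a regular point, stationarity gives

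$$
\eta\,b^\top Hb\le b^\top Ab\le p^\top b\le\|y\|\,(b^\top Hb/n)^{1/2}.
$$

Hence $s\le2(2+\mu)/\eta$. If also $|\gamma-\hat\gamma|\le\delta_0$, then $\gamma\ge\eta/2$ and $\tau\le\bar\tau$. So this one inequality makes a regular point admissible.

We now descend the grid, assuming that $\Lambda_\eta$ is not empty. At $\lambda=1/h$ we have $b=0$, $\hat\gamma=1$ and $|\gamma-1|\le\delta$, so the point is admissible.

Suppose the path is admissible at a grid point $\lambda$, and let $\lambda'\in\Lambda_\eta\cap[\lambda-h,\lambda]$. Between $\lambda$ and $\lambda'$, each of $b_j$, $(g+\Delta b)_j$ and $\lambda w_j$ changes by at most $L^{O(1)}h<\sqrt h/2$. The two supports therefore differ only inside $I$.

The eigenvalues of $H_{SS}^{-1}\Delta_{SS}$ interlace when an index is deleted. At a regular point, each deletion thus changes df by at most $1/\eta$. Passing through the intersection of the two supports gives

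$$
|\hat\gamma_{\lambda'}-\hat\gamma_\lambda|\le m/(\eta n)=o(1). \tag{12}
$$

By Lemma 4(a), $|\gamma-\hat\gamma|\le2\delta<\delta_0$ at $\lambda'$. In particular the next grid point, if it lies in $\Lambda_\eta$, is admissible.

By induction, $|\gamma-\hat\gamma|\le2\delta$ and $\tau\le\bar\tau$ throughout $\Lambda_\eta$. Hence $s^2/\hat\gamma^2=\tau^2+O(\delta)$ uniformly. Now use (6) and let $\delta\downarrow0$. □

*Proof of Theorem 2.* Let $b_1,b_2$ solve (5) with the same $\lambda$ and $z$, and with parameters $\gamma_1,\gamma_2$. Subtracting the two versions of (11) and using monotonicity of the subgradient gives

$$
\|b_2-b_1\|_\Sigma\le\frac{|\gamma_2-\gamma_1|}{\gamma_2-a}\,\|b_1-b^*\|_\Sigma. \tag{13}
$$

At a grid point in $\Lambda_\eta$, take $\gamma_1=\gamma$ and $\gamma_2=\hat\gamma$. The second part of Lemma 4(c) gives $\mathbf E\|b_1-b^*\|_\Sigma\le\bar\tau+\delta$. The first part and (13) then give

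$$
|\psi(\hat\beta_\lambda)-\Psi(\lambda,\hat\gamma_\lambda,s_\lambda)|=O(\delta).
$$

Between grid points, $\hat\beta_\lambda$, $\lambda$ and $s_\lambda$ change by at most $L^{O(1)}h$, which has a negligible effect. The change in $\hat\gamma_\lambda$ is handled by (12) and (13). □

*Proof of Corollary 1.* Apply Theorem 2 to the $d$ coordinate functions, whose Lipschitz constants are bounded. Taking expectations in (11) gives

$$
\mathbf E\,b^\circ=\beta(t)-\frac\lambda\gamma(\Sigma_x-t\Sigma_u)^{-1}\mathbf Ev,\qquad t=c/\gamma-1,\qquad\|\mathbf Ev\|_\infty\le1 .
$$

It remains to bound $\lambda$. On the path,

$$
\lambda\sqrt k=\|(g+\Delta b)_S\|\le s\|W_S\|/\sqrt n+\|\Delta b\| .
$$

Both $s$ and $\|b\|$ are bounded on $\Lambda_\eta$. A union bound gives $\max_{|S|\le n}\|W_S\|\le C\sqrt{n\log(2d)}$ outside an exponentially small event. Hence $\lambda\le C\sqrt{\log(2d)/k}$. □

## B Proof of Theorem 3

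We first find $\rho,\theta\in(0,1)$ and $\tau_0>1$ such that, with $\gamma_0=1-\rho/(1-\theta)$,

$$
\gamma_0>a_0,\qquad a_0\tau_0^2<\theta(1-\sqrt\rho)^2,\qquad\gamma_0^2\tau_0^2>1+\mu_0^2+a_0\Big(\mu_0+\sqrt{\tau_0^2-1}\Big)^2. \tag{14}
$$

In case (a), the hypothesis lets us choose $x>\mu_0(1+a_0)/(1-a_0)$ with $a_0(1+x^2)<1$. Put $\tau_0^2=1+x^2$ and take $\theta\in(a_0\tau_0^2,1)$. Then (14) holds at $\rho=0$, and hence for small $\rho$.

In case (b), take $\theta=(1-\rho)/2$ and choose $\tau_0$ with $\gamma_0^2\tau_0^2>2+\mu_0^2$. Then (14) holds for small $a_0$.

Fix $\eta<\min(1-\theta,\ \gamma_0-a_0)$. Work on the event used for Theorem 1, with $\delta$ small. We show by induction down the grid that the path remains in $\Lambda_\eta$, with $\tau\le\tau_0$, until $k$ exceeds $\rho n$. This is true at the top of the grid, where $\tau^2=1+\mu^2<\tau_0^2$.

Suppose that a grid point $\lambda\in\Lambda_\eta$ has $k\le\rho n$ and $\tau\le\tau_0$. It is admissible by the proof of Theorem 1. Lemma 4(d) and the second inequality in (14) give $\Delta_{JJ}\preceq\theta H_{JJ}$.

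The restriction of (2) to $J$ is therefore strictly convex, and its solution is $L^{O(1)}$-Lipschitz in the tuning parameter. Outside $J$ the stationarity inequalities have slack at least $\sqrt h$, so they remain strict for positive tuning parameters in $[\lambda-h,\lambda]$. The restricted solution thus continues the LARS path over this interval. There,

$$
A_{SS}\succeq(1-\theta)H_{SS},\qquad\hat\gamma\ge1-\frac{\rho n+m}{(1-\theta)n}=\gamma_0-o(1),
$$

so the path remains regular.

To control $\tau$, note that $p^\top b\ge b^\top Ab\ge0$. Hence

$$
\gamma^2\tau^2=s^2=\frac{\|y\|^2}n-2p^\top b+b^\top Ab+b^\top\Delta b\le1+\mu_0^2+\delta+a_0\Big(\mu_0+\sqrt{\tau^2-1}\Big)^2 .
$$

Since $\gamma\ge\gamma_0-2\delta$ at $\lambda$, the third inequality in (14) excludes a fixed neighbourhood of $\tau_0$. In one grid step $\tau$ changes by $o(1)$, so it remains below $\tau_0$. This completes the induction.

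Either the regular part contains a point with $k>\rho n$, or it extends to all $\lambda>0$. In the second case, suppose that $k<d$ throughout. Some support $S$ and sign pattern recur as $\lambda\to0$. In the limit, $b_S=A_{SS}^{-1}p_S$ satisfies

$$
W_j^\top(y-W_Sb_S)/n=-(\Delta b)_j\qquad\text{for }j\notin S .
$$

Almost surely the residual is non-zero, and $W_j$ has a non-degenerate Gaussian law given $(y,W_S)$. This equality therefore has probability zero. So some regular point has $k\ge\min(\rho n,d)$. □
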